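# Ties Instead of Tails: An Elementary Proof of a Corrected Loss Bound for the Expectation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Bent, Van Hentenryck, and Upfal that bounds the expected loss of the expectation algorithm E against the offline optimum. As printed, the theorem is false. Its proof tacitly assumes a zero anticipatory gap, meaning that at each step some request is optimal for almost every future. Under that assumption, the algorithm can err only when all its samples are ties. This observation replaces the central limit theorem and the Chernoff bound by one application of the Cauchy–Schwarz inequality. It needs only a variance bound, is sharp, and gives the printed bound up to a remainder that is exponentially small in the number of samples. A second argument removes the assumption at the cost of a constant multiple of the gap. Examples show that neither the gap term nor the remainder can be deleted.

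## 1 Introduction

An online stochastic algorithm serves requests as they arrive and may sample the distribution of those still to come. The expectation algorithm E draws $m$ scenarios at each of $n$ steps and serves the request with the best average offline value. The main theorem of Bent, Van Hentenryck, and Upfal [1, Theorem 1] compares its output $S$ with an offline optimum $\Omega$. It asserts that, as $n\to\infty$,

$$
\mathbf E[W(\Omega)-W(S)]\le B,\qquad 
B=\sum_{i=1}^n\mathbf E\sum_{r}\Delta_i(r)\,e^{-m\Delta_i(r)^2/2\sigma_i^2}. \tag{1}
$$

Here $W$ is the total weight, $\Delta_i(r)$ is the expected local loss of request $r$ at step $i$, and $\sigma_i$ bounds the standard deviation of that loss. The expectation in $B$, left implicit in [1], is over the history.

Statement (1) is false, for two reasons. First, $B$ can be made arbitrarily small by sampling more, whereas samples do not reveal the actual future. The missing term is an anticipatory gap $G$, a notion due to Mercier and Van Hentenryck [7]. Second, the central limit theorem does not turn a variance bound into a Gaussian tail bound, and (1) can fail even when $G=0$. This paper therefore proves corrected statements. They keep the expression $B$, including its constant, and assume nothing about tails beyond the variance.

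The main contribution is a short proof under the assumption $G=0$, which the argument of [1] uses without stating it. With at most $k$ ready requests per step, Theorem 1 gives

$$
\mathbf E[W(\Omega)-W(S)]\le B+k\,2^{-m}\sum_i\sigma_i
$$

for all $n$ and $m$. The idea is that a request that is always optimal cannot be beaten on any sample, so a competitor is served only if it ties on every sample. The probability of this event is simply an $m$-th power, and no estimate of the deviation of an average is needed.

Since $G=0$ is a strong assumption, Theorem 2 treats arbitrary gaps, using one exponential moment. In the regime of [1], with $\sigma_i=O(1)$ and $m\ge 13\ln(nk)$, it gives

$$
G\le \mathbf E[W(\Omega)-W(S)]\le 30\,G+B+o(1).
$$

Thus (1) holds up to $o(1)$ whenever $G=o(1)$, and no vanishing loss is possible otherwise.

Section 2 fixes the model and Section 3 contains the proofs. Section 4 gives the counterexamples and shows that Theorem 1 is sharp. Section 5 discusses earlier work and Section 6 concludes.

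## 2 The Online Stochastic Framework

*The Offline Problem* An input is a sequence $I=(I_1,\dots,I_n)$. A schedule $S=(s_1,\dots,s_n)$ serves one request per step and has weight $W(S)=\sum_i w(s_i)$. We write $S_i$ for its first $i$ requests and $S_i:r$ for that prefix followed by $r$. Request $s_i$ must belong to a set $A_i$ of ready requests, determined by $I_1,\dots,I_i$ and $S_{i-1}$, with $1\le|A_i|\le k$. An idle request of weight zero may be used to keep $A_i$ nonempty. For an input $J$ and a prefix $T$, let $V(T,J)$ be the largest weight of a schedule for $J$ that begins with $T$.

*The Online Problem* The input is random, and its distribution is arbitrary but unaffected by the decisions. The algorithm sees $I_i$ just before choosing $s_i$. As in the analysis of [1], sampling covers the whole remaining horizon and the offline problems are solved exactly.

*Expectation (E)* At step $i$, the algorithm draws fresh independent scenarios $J^1,\dots,J^m$ from the distribution of $I$ given $I_1,\dots,I_i$. It serves a request $r\in A_i$ maximizing

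$$
\sum_{j=1}^m V(S_{i-1}:r,\;J^j).
$$

Ties may be broken by any rule that does not see future inputs.

*Notations* The history at step $i$ consists of $I_1,\dots,I_i$ and the algorithm's earlier random choices. The symbols $\mathbf E_i$ and $\Pr_i$ denote conditioning on it. We treat the actual input as one more scenario, $J^0=I$. Given the history, $J^0,\dots,J^m$ are independent and identically distributed, and $s_i$ is independent of $J^0$.

## 3 Theoretical Analysis

*Local Losses* The analysis uses a single nonnegative quantity.

**Definition 1 (Local Loss).** *The local loss of $r\in A_i$ in scenario $j$ is*

$$
L_i^j(r)=V(S_{i-1},J^j)-V(S_{i-1}:r,\;J^j)\ge0 .
$$

*Its conditional mean is $\Delta_i(r)=\mathbf E_i[L_i^0(r)]$.*

Throughout, these means are finite and $\sigma_i>0$ is a constant bounding the conditional standard deviation of every $L_i^0(r)$. The sums over $r$ in (1) range over $A_i$. Because $V(S_{i-1},J^j)$ does not depend on $r$, algorithm E minimizes

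$$
\bar L_i(r)=\frac1m\sum_{j=1}^m L_i^j(r).
$$

**Definition 2 (Anticipatory Gap).** *Let $g_i=\min_{r\in A_i}\Delta_i(r)$, and let $\omega_i$ be a minimizer determined by the history. The gap is $G=\sum_i\mathbf E[g_i]$.*

The condition $G=0$ says that $\omega_i$ has zero local loss in almost every scenario. The proof in [1] needs exactly this. Its first lemma takes $\omega_i$ to be optimal for the actual future, while its second takes $\omega_i$ to be one fixed request whose value the samples estimate.

*Expected Loss* Local losses add up along every run.

**Lemma 1.** $W(\Omega)-W(S)=\sum_i L_i^0(s_i)$.

*Proof.* The sum telescopes from $V(S_0,I)=W(\Omega)$ to $V(S_n,I)=W(S)$. $\square$

*Bounding the Loss by Ties* The main result now follows directly.

**Theorem 1.** *If $G=0$, then for all $n,m\ge1$ algorithm E satisfies*

$$
\mathbf E[W(\Omega)-W(S)]
\;\le\;\sum_{i=1}^n\mathbf E\sum_{r\in A_i}\frac{\Delta_i(r)}{\bigl(1+\Delta_i(r)^2/\sigma_i^2\bigr)^{m}}
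\;\le\; B+k\,2^{-m}\sum_{i=1}^n\sigma_i .
$$

*If moreover $\Delta_i(r)\le\sigma_i$ always holds, the last term can be dropped, and (1) holds as printed.*

*Proof.* Almost surely $\bar L_i(s_i)\le\bar L_i(\omega_i)=0$, so $s_i$ has zero local loss in all $m$ samples. Hence

$$
L_i^0(s_i)\le\sum_{r\in A_i}L_i^0(r)\prod_{j=1}^m\mathbf 1\{L_i^j(r)=0\}.
$$

Fix $i$ and $r$, omit them from the notation, and let $p=\Pr_i(L^0=0)$. By independence, the term for $r$ has conditional mean $\Delta p^m$. By Cauchy–Schwarz,

$$
\Delta^2=\bigl(\mathbf E_i[L^0\,\mathbf 1\{L^0>0\}]\bigr)^2\le(1-p)(\sigma^2+\Delta^2),
$$

that is, $p\le1/(1+x^2)$ with $x=\Delta/\sigma$. Summing and using Lemma 1 gives the first inequality.

For the second, if $x\le1$ then $1+x^2\ge e^{x^2/2}$, which gives the corresponding term of $B$. If $x>1$ then $x/(1+x^2)\le\frac12$ and $1+x^2>2$, so $\Delta(1+x^2)^{-m}\le\sigma2^{-m}$. $\square$

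*Arbitrary Gaps* When $G>0$, the event that a request has zero loss on the samples is replaced by the event that its average loss is much smaller than its mean. A weighted form of the same Cauchy–Schwarz step controls this event. The constants have not been optimized.

**Lemma 2.** *Let $X\ge0$ have mean $\Delta>0$ and variance at most $\sigma^2$. Let $\bar X$ be the average of $m$ independent copies, and let $P=\Pr(\bar X\le\Delta/30)$. Then*

$$
\Delta P\le\Delta e^{-m\Delta^2/2\sigma^2}+2\sigma e^{-m/12}.
$$

*Proof.* Put $v=\sigma^2+\Delta^2$, $q=\Delta^2/v$, and $\lambda=5\Delta/v$. Since $\mathbf E[X(1+\lambda X)]\le\Delta+\lambda v=6\Delta$, Cauchy–Schwarz gives $\mathbf E[X/(1+\lambda X)]\ge\Delta/6$. Therefore

$$
\mathbf E\,e^{-\lambda X}\le\mathbf E\frac1{1+\lambda X}\le1-\frac{\lambda\Delta}6\le e^{-5q/6}.
$$

By Markov's inequality,

$$
P\le\bigl(e^{\lambda\Delta/30}\,\mathbf E\,e^{-\lambda X}\bigr)^m\le e^{-2mq/3}.
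$$

If $\Delta^2\le\sigma^2/3$, then $2q/3\ge\Delta^2/2\sigma^2$ and the claim follows. Otherwise $q>1/4$, so $\sqrt P\le e^{-m/12}$. Chebyshev's inequality gives $\Delta\sqrt P\le2\sigma$, and the product of these two bounds proves the claim. $\square$

**Theorem 2.** *For all $n,m\ge1$ and any gap $G$, algorithm E satisfies*

$$
G\le\mathbf E[W(\Omega)-W(S)]\le30\,G+B+2k\,e^{-m/12}\sum_{i=1}^n\sigma_i .
$$

*Proof.* Given the history, $s_i$ is independent of $J^0$. Lemma 1 therefore yields

$$
\mathbf E[W(\Omega)-W(S)]=\sum_i\mathbf E[\Delta_i(s_i)], \tag{2}
$$

which is at least $G$. For the upper bound, distinguish whether or not $\bar L_i(s_i)$ exceeds $\Delta_i(s_i)/30$. Since $\bar L_i(s_i)\le\bar L_i(\omega_i)$, in both cases

$$
\Delta_i(s_i)\le30\,\bar L_i(\omega_i)+\sum_{r\in A_i}\Delta_i(r)\,\mathbf 1\{\bar L_i(r)\le\Delta_i(r)/30\}.
$$

The first term has conditional mean $30g_i$. Apply Lemma 2, given the history, to each nonzero term of the sum, and then sum over $i$. $\square$

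*Consequences* The asymptotic statements intended in [1] can now be read off.

**Corollary 1.** *Let $n\to\infty$ with $\max_i\sigma_i=O(1)$.*

1. *If $m\ge13\ln(nk)$ and $G=o(1)$, the expected loss of E is at most $B+o(1)$.*
2. *If $G=0$ and every nonzero $\Delta_i(r)$ is at least $\delta\sigma_i$ for a fixed $\delta>0$, then $O(\log(nk))$ samples per step suffice for an expected loss of $o(1)$.*

*Proof.* In the first case, the remainder in Theorem 2 is $O((nk)^{-1/12})$. In the second, Theorem 1 bounds the loss by $\frac k2(1+\delta^2)^{1-m}\sum_i\sigma_i$. $\square$

*Gaussian Tails* One may instead repair [1] by making its Gaussian approximation a hypothesis. The gap then has coefficient one. This variant is the argument of [1] with the gap of [7] restored, and is included only for completeness.

Let $D^j=L_i^j(r)-L_i^j(\omega_i)$, which has conditional mean $d_i(r)=\Delta_i(r)-g_i$. Suppose that, for constants $\tau_i>0$, all $r\in A_i$, and all $\lambda\ge0$,

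$$
\mathbf E_i\,e^{-\lambda(D^0-d_i(r))}\le e^{\lambda^2\tau_i^2/2}.
$$

Serving $r$ forces $\sum_{j=1}^m D^j\le0$. By Markov's inequality with $\lambda=d_i(r)/\tau_i^2$, this has conditional probability at most $e^{-md_i(r)^2/2\tau_i^2}$. Substituting in (2) gives

$$
\mathbf E[W(\Omega)-W(S)]\le G+\sum_i\mathbf E\sum_{r\in A_i}d_i(r)\,e^{-md_i(r)^2/2\tau_i^2}.
$$

## 4 Packet Scheduling

Two instances show why the corrections are needed. In both, packets take one step to serve and have individual time windows, and the server idles only when nothing is ready. The horizon consists of $n/2$ independent blocks of two steps, and every packet expires within its block. At most two requests are ready at any step. At the second step of a block all ready packets have equal weight, so the local losses there vanish.

### 4.1 The Gap Cannot Be Omitted

Each block starts with two packets. Packet $a$ has weight 1 and can be served only at the first step. Packet $b$ has weight 2 and can be served at either step. With probability $1/2$, a packet $c$ of weight 2 arrives at the second step.

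| | $a$ first | $b$ first |
|---|---|---|
| $c$ arrives | 3 | 4 |
| $c$ does not arrive | 3 | 2 |

Either first choice has expected local loss $1/2$, so every online algorithm has expected loss $n/4$. All local losses, and all differences between them, have standard deviation at most 1.

For every real $y$ we have $y\,e^{-my^2/2\sigma^2}\le\sigma/\sqrt{em}$. With $\sigma_i=\sigma$, it follows that

$$
B\le\frac{2n\sigma}{\sqrt{em}}<\frac n4\qquad\text{whenever } m\ge24\sigma^2 .
$$

For $\sigma=1$ and $m\ge 24$, inequality (1) thus fails by a margin linear in $n$. The calculation does not use the values of the $\Delta_i(r)$, so it applies under either reading of $\omega_i$ in [1].

### 4.2 Theorem 1 Is Sharp

Now all packets have the same weight $u>0$. Packet $a$ can be served at either step and packet $b$ only at the first. A packet $c$ arrives at the second step with probability $p\in(0,1)$.

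Serving $b$ first always earns $2u$, so $G=0$. Serving $a$ first loses $u$ unless $c$ arrives. For $a$ we therefore have

$$
\Delta=u(1-p),\qquad\sigma^2=u^2p(1-p),\qquad1+\Delta^2/\sigma^2=1/p .
$$

If ties favor $a$, the expected loss is exactly $\frac n2\Delta p^m$. The first inequality of Theorem 1 is then an equality.

For $p=1/10$, the loss is $\frac n2\Delta10^{-m}$, while $B=\frac n2\Delta e^{-9m/2}$. Hence (1) fails for every $n$ and $m$ although $G=0$, and a remainder is necessary. It still fails if ties are broken uniformly at random, which only halves the loss.

Finally, take $m\ge2$, $p=1-1/m$, and $u=\sqrt m$. Then $\sigma\le1$, and the expected loss is at least $n/(8\sqrt m)$. The $o(1)$ loss claimed in [1, Corollary 1] for logarithmically many samples thus needs a further condition even when $G=0$, such as the separation in Corollary 1 above.

## 5 Related Work

The expectation algorithm was used for online scheduling by Chang, Givan, and Chong [3]. The bound (1) is from [1], whose journal version is [9]. That analysis telescopes the loss, centers the difference of two sample averages, approximates it by a normal variable, and applies a Chernoff bound. The proof of Theorem 1 keeps only the first of these steps. Large-deviation bounds for a single sampled decision are due to Kleywegt, Shapiro, and Homem-de-Mello [4].

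The closest later work is that of Mercier and Van Hentenryck [7], who separate anticipativity error from sampling error. The need for a gap term is their observation. The gap used here is measured along the algorithm's own run, as is the related hindsight bias of Sinclair et al. [8]. The pathwise identity of Lemma 1 is the compensated coupling of Vera and Banerjee [10].

The probabilistic ingredients are also classical. Ruling out a bad choice because it is unlikely to be perfect on every sample is the Occam's razor argument of Blumer et al. [2], and the bound on $p$ is a case of Cantelli's inequality. Lemma 2 is a variant of Maurer's lower-tail bound for nonnegative variables [6]. Paying a constant multiple of the best achievable loss follows the pattern of nonexact oracle inequalities [5]. The contribution here is to notice that the tacit hypothesis of [1] puts algorithm E in the setting of [2], and to derive (1), with its constant and an explicit remainder, from variances alone.

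## 6 Conclusion

The loss bound of [1] does not hold as printed. Under the zero-gap assumption implicit in its proof, algorithm E errs only after $m$ consecutive ties. One application of Cauchy–Schwarz then gives a sharp finite-sample bound, and with it the printed bound up to an exponentially small remainder. For arbitrary gaps, the same expression bounds the loss after adding $30G$ and a similar remainder. The best coefficient of $G$ under a variance assumption is not determined here.
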